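\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\renewcommand{\H}{\mathcal H}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\K}{\mathcal K}
\newcommand{\E}{\mathcal E}
\newcommand{\V}{\mathcal V}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\be}{\mathbb E}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\ii}{\mathrm i}
\newcommand{\Lpc}{\Lambda_{p,c}}

\title{The Moment Condition in Kernel Operator Learning:\\ Sharp Spectral Restrictions and Parametric PDEs}
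\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error bounds for stochastic gradient descent (SGD) with operator-valued kernels often assume that the $L^4$ and $L^2$ norms are equivalent on the scalar reproducing kernel Hilbert space. We ask which kernels, and which target operators, are compatible with this moment condition. For spaces contained in $H^k([0,1]^d)$, the condition halves the dimension: under every input distribution, the eigenvalues are $O(n^{-4k/d})$, whereas smoothness alone gives $O(n^{-2k/d})$. Every non-increasing sequence of this order occurs. We obtain the sharp bound for all moment orders, including its dependence on the moment constant. Sub-Gaussian H\"older features have exponentially decaying eigenvalues. Translation-invariant kernels must have a discrete set of frequencies, unless the input distribution charges a hyperplane. For affine parametric elliptic PDEs whose normalized coefficients take infinitely many values, we prove that for a generic right-hand side no kernel satisfying the condition allows consistent learning. With one parameter or one space dimension, this holds exactly when the solutions span an infinite-dimensional space. The PDE results rest on a finiteness theorem for families of quotients, proved by complex analytic methods.
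\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\X$ be a Polish space and $\Y$ a separable Hilbert space, and let data be generated by
\begin{equation}\label{model}
y=h^\dagger(x)+\epsilon .
\end{equation}
The input $x$ has law $\rho$ on $\X$. The noise is centered, independent of $x$, and has variance $\sigma^2=\be\|\epsilon\|_\Y^2<\infty$. With $\E(h)=\be\|h(x)-y\|_\Y^2$, the prediction error of an estimator $h$ is $\E(h)-\E(h^\dagger)=\be\|h(x)-h^\dagger(x)\|_\Y^2$.

We take estimators from a vector-valued reproducing kernel Hilbert space (RKHS) $\H$ of the following form, assumed throughout.

\begin{assumption}\label{a1}
The kernel of $\H$ is $\K(x,x')I$, where $\K$ is a continuous real positive semidefinite kernel with $\sup_x\K(x,x)\le\kappa^2$.
\end{assumption}

Let $\H_\K$ be the scalar RKHS, $\phi(x)=\K(x,\cdot)$, and $C=\be[\phi(x)\otimes\phi(x)]$. The eigenvalues of $C$ are $\mu_1\ge\mu_2\ge\cdots$, padded with zeros if the rank is finite. The elements of $\H$ are the maps $h=H\phi$ with $H:\H_\K\to\Y$ Hilbert--Schmidt. Regularized SGD starts at $H_1=0$ and sets
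\begin{equation}\label{sgd}
H_{t+1}=H_t-\eta_t\bigl((H_t\phi(x_t)-y_t)\otimes\phi(x_t)+\lambda_tH_t\bigr).
\end{equation}

\citet{yang2025} prove near-optimal rates in expectation for \eqref{sgd} under the moment condition
\begin{equation}\label{kurtosis}
\be[g(x)^4]\le c\,\bigl(\be[g(x)^2]\bigr)^2\qquad\text{for all }g\in\H_\K .
\end{equation}
This condition is standard in functional linear regression \citep{yuan2010,guo2023,shi2024}. Versions of it are also used for SGD with power-law spectra \citep{wu2022,li2026}. It holds for Gaussian features, but it is known to fail for some nonlinear kernels. \citet{barzilai2023} point out its failure for the Gaussian kernel with Gaussian inputs and for common kernels on the sphere. \citet[Proposition E.3]{yang2025} show that it fails for the Chebyshev and Legendre kernels which they construct for a parametric elliptic PDE, and for that application they use their high-probability bounds instead.

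In all these examples the RKHS is dense in $L^2(\rho)$. The examples therefore leave open whether a thinner kernel, with a similar spectrum or fitted to the target, could satisfy \eqref{kurtosis}. This suggests a question that, to our knowledge, has not been studied: \emph{which spectra and which target operators are compatible with the moment condition, when the kernel may be chosen freely?}

We give three answers. First, we characterize the possible eigenvalue sequences at each level of Sobolev smoothness. The classical bound $n^{-2k/d}$ of \citet{birman1967} improves to $n^{-4k/d}$, and there is no further restriction. Second, a translation-invariant kernel satisfying \eqref{kurtosis} has a discrete set of frequencies whenever $\rho$ charges no hyperplane. Third, the failure in the PDE example is typically caused by the solution map itself, so that no change of kernel removes it. This last effect needs infinite-dimensional outputs. A bounded continuous scalar target always lies in a one-dimensional RKHS satisfying \eqref{kurtosis}.

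Section~\ref{sec:main} states the results on kernels, and Section~\ref{sec:discussion} discusses their meaning for SGD. Section~\ref{sec:pde} states the results on PDEs. Section~\ref{sec:tools} develops the tools, and Sections~\ref{sec:kernelproofs} and~\ref{sec:pdeproofs} prove the theorems. Two routine arguments are placed in the appendix.

\section{Main Results}\label{sec:main}

We write $\|\cdot\|_q$ for the norm of $L^q(\rho)$ and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\rho)$, linear in its first argument. For $2<p<\infty$ and $c\ge1$, define the cone
\[
\Lpc=\bigl\{g\in L^p(\rho;\CC):\ \|g\|_p^p\le c\,\|g\|_2^p\bigr\}.
\]

\subsection{Assumptions}

We keep the numbering of \citet{yang2025} and allow a general order in the moment condition.

\begin{assumption}[Regularity condition]\label{a2}
$h^\dagger=H^\dagger\phi$ with $H^\dagger=S^\dagger C^r$, where $r>0$ and $S^\dagger$ is Hilbert--Schmidt.
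\end{assumption}

\begin{assumption}[Capacity condition]\label{a3}
$\Tr(C^s)<\infty$, where $0<s\le1$.
\end{assumption}

\begin{assumption}[Moment condition]\label{a4}
$\H_\K\subset\Lpc$, where $p>2$ and $c\ge1$.
\end{assumption}

Condition \eqref{kurtosis} is the case $p=4$. These three assumptions are usually treated as unrelated. We show that Assumption~\ref{a4} forces a strong form of Assumption~\ref{a3} and can contradict Assumption~\ref{a2}.

\subsection{Eigenvalue Bounds}

In the first two theorems, $\X=[0,1]^d$, $k>d/2$ is a real number, and the smoothness of the kernel is expressed by
\begin{equation}\label{embedding}
\|g\|_{H^k(\X)}\le R\,\|g\|_{\H_\K}\qquad\text{for all }g\in\H_\K .
\end{equation}
Set
\[
\Theta_n=\max\{n,\ n^{p/2}/c\}.
\]

\begin{theorem}\label{thm:upper}
Let $\rho$ be any Borel probability measure on $[0,1]^d$. If \eqref{embedding} and Assumption~\ref{a4} hold, then
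\[
\mu_n\le c_1R^2\,\Theta_n^{-2k/d}\qquad\text{for all }n\ge1 .
\]
Here $c_1$ depends only on $p$, $k$ and $d$.
\end{theorem}

The next theorem shows that the dependence on $n$, $c$ and $R$ is sharp.

\begin{theorem}\label{thm:converse}
Let $\rho$ be uniform on $[0,1]^d$. There are constants $c_0=c_0(p)\ge1$ and $c_2=c_2(p,k,d)>0$ with the following property. Let $c\ge c_0$ and $R>0$. Every non-increasing sequence with
\[
0\le\mu_n\le c_2R^2\,\Theta_n^{-2k/d}
\]
is the eigenvalue sequence of a kernel satisfying \eqref{embedding} and Assumption~\ref{a4}. The sequence in which each $\mu_n$ appears twice is realized by such a kernel that is also translation-invariant.
\end{theorem}

Thus a non-increasing nonnegative sequence is compatible with $H^k$ smoothness and a moment condition of order $p$ if and only if it is $O(n^{-pk/d})$. For $p=4$, the eigenvalues can follow the Mat\'ern law $n^{-2k/d}$ up to an index of order $c$. Beyond that index they must decay as they would in dimension $d/2$.

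A related inequality holds on every input space. Define the quantization error of the features by
\[
\mathcal D_M=\inf_{g_1,\dots,g_M\in\H_\K}\be\min_{i\le M}\|\phi(x)-g_i\|_{\H_\K}^2 .
\]

\begin{theorem}\label{thm:quant}
Under Assumption~\ref{a4}, we have $\sum_{j>n}\mu_j\le\mathcal D_M$ for all positive integers $M$ and $n\ge(cM)^{2/p}$.
\end{theorem}

For $p=4$, this says that $\lceil\sqrt{cM}\rceil$ principal components describe the features at least as well as $M$ cluster centers.

\begin{corollary}\label{cor:subgaussian}
Let $\X\subset\R^d$ be bounded and let $\phi:\X\to\H_\K$ be H\"older continuous with exponent $\gamma>0$. Suppose that the features are sub-Gaussian, in the sense that $\|g\|_p\le L\sqrt p\,\|g\|_2$ for all $p>2$ and $g\in\H_\K$. Then
\[
\sum_{j>n}\mu_j=O\Bigl(\exp\Bigl(-\frac{\gamma n}{e\,d\,L^2}\Bigr)\Bigr).
\]
\end{corollary}

In particular, no H\"older kernel on a bounded subset of $\R^d$ has both sub-Gaussian features and a power-law spectrum, whatever the input distribution.

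\subsection{Translation-invariant Kernels}

The translation-invariant kernels in Theorem~\ref{thm:converse} are sparse trigonometric series. A series form is unavoidable.

\begin{theorem}\label{thm:stationary}
Let $\X\subset\R^d$ and $\K(x,x')=\int e^{\ii\omega\cdot(x-x')}\,d\nu(\omega)$, where $\nu$ is a finite symmetric positive measure. Suppose that $\rho$ gives zero mass to every affine hyperplane. If Assumption~\ref{a4} holds, then the support of $\nu$ has only finitely many points in each bounded set.
\end{theorem}

No tail or density condition on $\rho$ is needed, and the kernel need not be universal. When $d\ge2$, the theorem excludes every nonconstant radial kernel on $\R^d$, since the support of its spectral measure contains a sphere.

\medskip
\noindent\textbf{The key observation.}
A function in $\Lpc$ cannot place much of its $L^2$ mass on a set of small measure. We use this in two ways. Summing over the cells of a partition shows that $\H_\K$ shares only $O((cM)^{2/p})$ dimensions with the piecewise polynomials on $M$ cells. This gives the eigenvalue bounds. Discarding a small set that contains all singularities shows that the members of a holomorphic family lying in the closure of $\H_\K$ are indexed by an analytic set. The maximum principle then gives Theorem~\ref{thm:stationary}, and the Cartan--Serre theorem gives the results on PDEs.

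\medskip
\noindent\textbf{Relation to $\Lambda(p)$ sets.}
For spans of characters, Assumption~\ref{a4} defines the $\Lambda(p)$ sets of \citet{rudin1960}. He proved that such a set has $O(M^{2/p})$ elements among $M$ consecutive integers, with a logarithmic analogue for Sidon sets. \citet{bourgain1989} proved that the exponent $2/p$ is attained, and Theorem~\ref{thm:converse} is built on his result. The same exponent bounds the dimension of Euclidean subspaces of $\ell_p^M$ \citep{bennett1977}. Our Lemma~\ref{lem:overlap} is a trace version of these counting bounds that needs neither a group structure nor a particular measure. The behavior of such subspaces on small sets goes back to \citet{kadec1962}. We know of no earlier counterpart of Proposition~\ref{prop:finite}.

\section{Discussion}\label{sec:discussion}

\noindent\textbf{Consequences for convergence rates.}
The finite-horizon estimation rate of \citet{yang2025} is $T^{-2r/(1+2r+s)}$. Under \eqref{embedding} alone, Assumption~\ref{a3} is guaranteed for $s>d/(2k)$. By Theorem~\ref{thm:upper}, their moment condition already gives every $s>d/(4k)$. By Theorem~\ref{thm:converse}, the endpoint can fail. Similarly, a power law $\mu_n\asymp n^{-q}$ is compatible with \eqref{kurtosis} and \eqref{embedding} exactly when $q\ge4k/d$.

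Truncation does not give a bounded moment constant either. Suppose that \eqref{embedding} holds and $\mu_n\asymp n^{-2k/d}$. Theorem~\ref{thm:upper}, applied to the span of the first $n$ eigenfunctions, shows that the constant in \eqref{kurtosis} on this span is at least a multiple of $n$.

\medskip
\noindent\textbf{Error bounds without the moment condition.}
Our results restrict the hypothesis and do not restrict the algorithm. For bounded kernels, the moment condition can be replaced by a bound on the iterates. Arguments of this kind are familiar \citep[see, e.g.,][]{guo2019}, and we record one for completeness. Put
\[
\Gamma_{i,t}=\prod_{j=i+1}^t\bigl(I-\eta_j(C+\lambda_jI)\bigr),\qquad
w_t(\alpha)=\sum_{i=1}^t\eta_i^2\,\Tr\bigl(C^{1+2\alpha}\Gamma_{i,t}^2\bigr),\qquad E_t=H_t-H^\dagger .
\]

\begin{proposition}\label{prop:removal}
Let $h^\dagger=H^\dagger\phi\in\H$, and let $\eta_t,\lambda_t\ge0$ satisfy $\eta_t(\kappa^2+\lambda_t)\le1$. Suppose that $\kappa^2w_t(0)\le1/2$ for $t_1\le t\le T$. Then, for $\alpha\in\{0,1/2\}$,
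\[
\be\|E_{T+1}C^\alpha\|_\HS^2\le\|\be[E_{T+1}]C^\alpha\|_\HS^2+(\sigma^2+\kappa^2M_*)\,w_T(\alpha),
\]
where $M_*=\max\{\max_{t\le t_1}\be\|E_t\|_\HS^2,\ 2\|H^\dagger\|_\HS^2+\sigma^2/\kappa^2\}$.
\end{proposition}

The bias term and $w_T(\alpha)$ are deterministic. Their estimates in \citet[Section 7]{yang2025} do not use Assumption~\ref{a4}. For the schedules considered there, the step-size exponent $\theta$ exceeds $s/(1+s)$. Those estimates give $w_t(0)=O(t^{s-(1+s)\theta})$ in the online setting, and $\max_{t\le T}w_t(0)=w_T(0)=O(T^{s-(1+s)\theta})$ in the finite-horizon setting. The proposition therefore applies with a fixed $t_1$ for all large $T$, and the rates of their Theorems 2.3--2.6 hold without Assumption~\ref{a4}.

\section{Applications to Parametric PDEs}\label{sec:pde}

Let $\Omega\subset\R^D$ be a bounded Lipschitz domain and $\Y=H_0^1(\Omega)$, with inner product $\int_\Omega\nabla u\cdot\nabla v$. In this section the input is $\zeta\in\X=[-1,1]^N$, and $x$ denotes the space variable. For $f\in H^{-1}(\Omega)$, let $u_f(\zeta)\in\Y$ solve
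\begin{equation}\label{pde}
-\nabla\cdot\bigl(a(\cdot,\zeta)\nabla u_f(\zeta)\bigr)=f,\qquad a(x,\zeta)=a_0(x)+\sum_{j=1}^N\zeta_ja_j(x).
\end{equation}
The $a_j$ are real and bounded, and $a(x,\zeta)\ge a_{\min}>0$ for almost every $x$ and all $\zeta\in\X$. The target is $h^\dagger=u_f$, which is real-analytic near $\X$ \citep{cohen2015}. We assume only that $\rho$ has a Lebesgue density. This covers both arcsine and uniform sampling.

The smallest prediction error available under the moment condition is
\[
\Delta_{p,c}(f)=\inf_{\K}\ \inf_{h\in\H}\ \bigl\{\E(h)-\E(u_f)\bigr\},
\]
where $\K$ ranges over all kernels satisfying Assumption~\ref{a4} with the given $p$ and $c$. We study the property
\begin{equation}\label{floor}
\Delta_{p,c}(f)>0\qquad\text{for all }p>2\text{ and }c\ge1 .
\end{equation}
If \eqref{floor} holds, no kernel satisfies Assumptions~\ref{a2} and~\ref{a4} together. Moreover, every estimator built on a kernel satisfying Assumption~\ref{a4} is inconsistent. This remains so if the kernel depends on the data and on the sample size, as long as $p$ and $c$ are fixed.

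\begin{theorem}\label{thm:dichotomy}
Suppose that $D=1$ or $N=1$, and let $f\in H^{-1}(\Omega)$.
\begin{itemize}
\item[(1)] If $\operatorname{span}\{u_f(\zeta):\zeta\in\X\}$ is infinite-dimensional, then \eqref{floor} holds.
\item[(2)] Otherwise, one finite-rank kernel satisfies Assumptions~\ref{a2}--\ref{a4} for all $r$, $s$ and $p$, with $c$ depending on $p$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:example}
Let $D=1$ and $N\ge1$. Suppose that $a_1/a_0$ is Lipschitz and that its level sets have measure zero. Then \eqref{floor} holds for every $f\ne0$.
\end{corollary}

An example is $a(x,\zeta)=2+\sum_{j\le N}\zeta_jj^{-4}\sin(j\pi x)$ on $(0,1)$ with $f=1$. It satisfies the coefficient-decay condition of \citet{yang2025}.

For arbitrary $D$ and $N$, put $b=(a_1/a_0,\dots,a_N/a_0)$. Let $C_b^\infty(\Omega)$ be the Fr\'echet space of smooth functions with bounded derivatives of every order.

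\begin{theorem}\label{thm:generic}
Suppose that $b$ is not almost everywhere equal to a function with finitely many values. Then \eqref{floor} holds for all $f$ in a dense $G_\delta$ subset of $H^{-1}(\Omega)$. If the $a_j$ are smooth in $\Omega$, it also holds for all $f$ in a dense $G_\delta$ subset of $C_b^\infty(\Omega)$.
\end{theorem}

For continuous coefficients the hypothesis is also necessary. If it fails, then $b$ is constant and $u_f(\zeta)=u_f(0)/(1+\zeta\cdot b)$, so a rank-one kernel suffices. When both $D\ge2$ and $N\ge2$, two questions remain open. We do not know whether Theorem~\ref{thm:dichotomy}(1) holds for every $f$, and Theorem~\ref{thm:generic} does not cover piecewise constant coefficients.

\section{Intermediate Results}\label{sec:tools}

Fix $p>2$ and $c\ge1$, and define $\varepsilon_0\in(0,1)$ by $c^{2/p}\varepsilon_0^{1-2/p}=1/2$.

\subsection{Bounding Mass on Small Sets}

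\begin{lemma}\label{lem:cone}
The following statements hold.
\begin{itemize}
\item[(1)] If $g\in\Lpc$ and $A$ is measurable, then $\int_A|g|^2d\rho\le c^{2/p}\rho(A)^{1-2/p}\|g\|_2^2$. Consequently, $\|g\|_2^2\le2\int_A|g|^2d\rho$ whenever $\rho(A)\ge1-\varepsilon_0$.
\item[(2)] If $g_n\in\Lpc$ converge almost everywhere to a finite function $g$, then $g\in\Lpc$. In particular, $\Lpc$ is closed in $L^2(\rho;\CC)$.
\item[(3)] If a vector space of real functions lies in $\Lpc$, so does the $L^2$ closure of its complex span.
\end{itemize}
\end{lemma}

\begin{proof}
The first inequality in (1) is H\"older's. Applying it to the complement of $A$ gives the second.

In (2), $\sup_n|g_n|$ is finite almost everywhere, so it is bounded on a set of measure at least $1-\varepsilon_0$. By (1), the sequence is bounded in $L^2$, and hence in $L^p$. Vitali's theorem gives $g_n\to g$ in $L^2$, and Fatou's lemma gives $\|g\|_p^p\le c\|g\|_2^p$.

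For (3), let $g$ and $g'$ belong to the real space. Then
\[
\|g+\ii g'\|_p^2=\|g^2+g'^2\|_{p/2}\le\|g\|_p^2+\|g'\|_p^2\le c^{2/p}\|g+\ii g'\|_2^2 ,
\]
and (2) extends this to the closure.
\end{proof}

\subsection{Bounding the Overlap with Piecewise Polynomials}

\begin{lemma}\label{lem:overlap}
Let $A_1,\dots,A_M$ be a measurable partition of $\X$. For each $i$, let $W_i\subset L^2(\rho)$ be a space of dimension at most $m$ whose elements vanish outside $A_i$. Let $\Pi$ be the orthogonal projection onto $\bigoplus_iW_i$. If $(e_j)$ is an orthonormal system whose span lies in $\Lpc$, then
\[
\sum_j\|\Pi e_j\|_2^2\le m\min\{M,\ (cM)^{2/p}\}.
\]
\end{lemma}

\begin{proof}
We may assume that the system is finite. Let $w\in W_i$ be a unit vector and $g=\sum_j\langle w,e_j\rangle e_j$. By Lemma~\ref{lem:cone}(1),
\[
\|g\|_2^2=\langle g,w\rangle\le\|g\mathbf 1_{A_i}\|_2\le c^{1/p}\rho(A_i)^{1/2-1/p}\|g\|_2 .
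\]
Together with Bessel's inequality, this gives $\sum_j|\langle w,e_j\rangle|^2\le\min\{1,c^{2/p}\rho(A_i)^{1-2/p}\}$. Sum over an orthonormal basis of each $W_i$, and use $\sum_i\rho(A_i)^{1-2/p}\le M^{2/p}$.
\end{proof}

We combine this with the adaptive partitions of \citet{birman1967}. Their argument is recalled in Appendix~\ref{app:partition}.

\begin{lemma}\label{lem:partition}
Let $\rho$ be a probability measure on $[0,1]^d$, $k>d/2$, and $M\ge1$. There is a partition into at most $M$ cubes such that the $L^2(\rho)$-orthogonal projection $\Pi$ onto piecewise polynomials of degree less than $k$ satisfies
\[
\|g-\Pi g\|_2^2\le c_3M^{-2k/d}\|g\|_{H^k}^2
\]
for all continuous $g\in H^k([0,1]^d)$. Here $c_3=c_3(k,d)$.
\end{lemma}

\subsection{Holomorphic Families}

We use the following facts about analytic sets \citep{chirka1989}. The common zero set of any family of holomorphic functions is analytic. An analytic set is the locally finite union of its irreducible components. A holomorphic function whose modulus attains its maximum on an irreducible analytic set is constant there. A compact analytic subset of $\CC^m$ is finite. We also use the theorem of \citet{cartan1953}: on a compact complex space, the holomorphic sections of a holomorphic line bundle form a finite-dimensional vector space.

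In this subsection, $V$ is a closed complex subspace of $L^2(\rho;\CC)$ contained in $\Lpc$.

\begin{lemma}\label{lem:analytic}
Let $U\subset\CC^m$ be open. Let $P_z(x)$ and $Q_z(x)$ be measurable in $x$ and holomorphic in $z\in U$. Suppose that $Q_z\ne0$ almost everywhere for each $z$, and put $g_z=P_z/Q_z$. Then
\[
Z=\{z\in U:\ g_z\in V\}
\]
is a closed analytic subset of $U$. For each $\psi\in L^2(\rho;\CC)$, the function $z\mapsto\langle g_z,\psi\rangle$ on $Z$ is locally the restriction of a holomorphic function.
\end{lemma}

The functions $g_z$ are not assumed to be integrable. This is what allows us to use a compact parameter space below.

\begin{proof}
Fix $z_0\in U$ and a closed ball $\overline B\subset U$ centered at $z_0$. Put $m_0(x)=1+\sup_{z\in\overline B}(|P_z(x)|+|Q_z(x)|)$. For small $\delta>0$, let $U_0=\{z:|z-z_0|<\delta\}$ and
\[
A=\Bigl\{x:\ m_0(x)\le1/\delta,\ \inf_{z\in U_0}|Q_z(x)|\ge\delta\Bigr\}.
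\]
As $\delta\downarrow0$, these sets increase to $\{Q_{z_0}\ne0\}$. Fix $\delta$ with $\rho(A)\ge1-\varepsilon_0$. By Lemma~\ref{lem:cone}(1), the restriction map $V\to L^2(A)$ is bounded below. It therefore has a bounded linear left inverse $\mathcal R:L^2(A)\to V$.

On $U_0$, the families $g_z|_A$, $P_z/m_0$ and $Q_z/m_0$ are uniformly bounded and pointwise holomorphic. By Cauchy's estimates, they are holomorphic with values in $L^\infty$. Hence
\[
G(z)=\mathcal R(g_z|_A)\in V\qquad\text{and}\qquad F(z)=\frac{Q_zG(z)-P_z}{m_0}
\]
are holomorphic on $U_0$ with values in $L^2$. If $g_z\in V$, then $G(z)=g_z$, so $F(z)=0$. If $F(z)=0$, then $g_z=G(z)\in V$. Thus $Z\cap U_0$ is the common zero set of the holomorphic functions $\langle F(z),\psi\rangle$, $\psi\in L^2$. Since $z_0\in U$ was arbitrary, $Z$ is closed and analytic. Finally, $\langle g_z,\psi\rangle=\langle G(z),\psi\rangle$ on $Z\cap U_0$.
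\end{proof}

\begin{proposition}\label{prop:finite}
Let $\mathcal P$ and $\mathcal Q$ be finite-dimensional complex spaces of measurable functions. Suppose that each nonzero $Q\in\mathcal Q$ is nonzero almost everywhere. Then the quotients $P/Q$ that belong to $V$, with $P\in\mathcal P$ and $0\ne Q\in\mathcal Q$, span a finite-dimensional space.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:analytic} with $U=(\mathcal P\setminus\{0\})\times(\mathcal Q\setminus\{0\})$ and $z=(P,Q)$. The set $Z$ is invariant under separate rescaling of $P$ and $Q$. It therefore defines a closed analytic subset $\widehat Z$ of the product of projective spaces $\mathbb P(\mathcal P)\times\mathbb P(\mathcal Q)$. We regard $\widehat Z$ as a reduced compact complex space.

For $\psi\in L^2$, the function $s_\psi(P,Q)=\langle P/Q,\psi\rangle$ is holomorphic on $Z$ and satisfies
\[
s_\psi(\alpha P,\beta Q)=\alpha\beta^{-1}s_\psi(P,Q),\qquad\alpha,\beta\in\CC\setminus\{0\}.
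\]
It is thus a holomorphic section over $\widehat Z$ of the line bundle $\mathcal O(1,-1)$. By the Cartan--Serre theorem, the space of such sections has finite dimension $n_0$.

Let $P_1/Q_1,\dots,P_n/Q_n\in V$ be linearly independent. Choose $\psi_1,\dots,\psi_n$ with $\langle P_i/Q_i,\psi_j\rangle=\delta_{ij}$. Then the sections $s_{\psi_j}$ are linearly independent, so $n\le n_0$.
\end{proof}

\section{Analysis of the Kernels}\label{sec:kernelproofs}

For $\mu_j>0$, let $\psi_j$ be orthonormal eigenvectors of $C$ in $\H_\K$. The functions $e_j=\psi_j/\sqrt{\mu_j}$ are orthonormal in $L^2(\rho)$. In the first two proofs, $\lesssim$ hides constants depending only on $p$, $k$ and $d$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume that $\mu_n>0$. Let $m$ be the dimension of the space of polynomials of degree less than $k$ in $d$ variables, and put
\[
X=\max\Bigl\{\frac n{2m},\ \frac1c\Bigl(\frac n{2m}\Bigr)^{p/2}\Bigr\}\ge(2m)^{-p/2}\Theta_n .
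\]
If $X<1$, then $\Theta_n\lesssim1$. The Sobolev embedding then gives $\mu_n=\|\psi_n\|_2^2\le\sup|\psi_n|^2\lesssim R^2$, as required.

If $X\ge1$, take $\Pi$ from Lemma~\ref{lem:partition} with $M=\lfloor X\rfloor\ge X/2$. Since $M\le X$, Lemma~\ref{lem:overlap} gives $\sum_{j\le n}\|\Pi e_j\|_2^2\le n/2$. Hence $\|e_j-\Pi e_j\|_2^2\ge1/2$ for some $j\le n$. For this $j$,
\[
\mu_n\le\mu_j\le2\|\psi_j-\Pi\psi_j\|_2^2\le2c_3R^2M^{-2k/d}\lesssim R^2\Theta_n^{-2k/d}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
We use two classical results. By \citet[Theorem 1]{bourgain1989}, every set of $n$ frequencies in $\mathbb Z^d$ has a subset of size at least $n^{2/p}$ such that $\|G\|_p\le B_p\|G\|_2$ for all trigonometric polynomials $G$ with frequencies in the subset. Next, suppose that $G=\sum_lG_l$, where the frequencies of $G_l$ have first coordinate in $[2^l,2^{l+1})$. The Littlewood--Paley inequality in the first variable \citep[Chapter XV]{zygmund1959} and Minkowski's inequality give
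\begin{equation}\label{LP}
\|G\|_p\le L_p\Bigl\|\Bigl(\sum_l|G_l|^2\Bigr)^{1/2}\Bigr\|_p\le L_p\Bigl(\sum_l\|G_l\|_p^2\Bigr)^{1/2}.
\end{equation}
The constants $B_p,L_p\ge1$ depend only on $p$. Put $c_0=(\sqrt2B_pL_p)^p$ and $q=\lfloor(c/c_0)^{2/p}\rfloor\ge\frac12(c/c_0)^{2/p}$.

For $l\ge0$, let $I_l=\{2^l,\dots,2^{l+1}-1\}^d$. Apply Bourgain's theorem repeatedly to remove disjoint subsets from $I_l$. Stop after $q$ steps, or earlier if at least half of $I_l$ has been removed. The union $S_l$ of the removed subsets satisfies
\begin{equation}\label{size}
|S_l|\ge\tfrac12\min\{2^{ld},\ q\,2^{2ld/p}\}.
\end{equation}
By the triangle and Cauchy--Schwarz inequalities, $\|G\|_p\le B_p\sqrt q\,\|G\|_2$ for frequencies in $S_l$. By \eqref{LP}, $\|G\|_p\le L_pB_p\sqrt q\,\|G\|_2$ for frequencies in $S=\bigcup_lS_l$. Since $S\cap(-S)=\emptyset$, we have $\|G\|_2=\sqrt2\,\|\operatorname{Re}G\|_2$. It follows that the real span of
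\[
\cos(2\pi\omega\cdot x),\quad\sin(2\pi\omega\cdot x),\qquad\omega\in S,
\]
lies in $\Lpc$. By Lemma~\ref{lem:cone}, so does its closure.

List $S$ as $\omega_1,\omega_2,\dots$ in order of increasing $l$. If $l$ is the least integer with $2^{ld}\ge\max\{2n,(2n/q)^{p/2}\}$, then $|S_l|\ge n$ by \eqref{size}. Hence $|\omega_n|^d\lesssim2^{ld}\lesssim\Theta_n$. Define
\[
\K(x,x')=2\sum_n\mu_n\cos(2\pi\omega_n\cdot x)\cos(2\pi\omega_n\cdot x').
\]
The series converges uniformly because $2k/d>1$, and the eigenvalues are the $\mu_n$. The RKHS consists of the functions $g=\sqrt2\sum_{\mu_n>0}g_n\cos(2\pi\omega_n\cdot x)$ with $\|g\|_{\H_\K}^2=\sum g_n^2/\mu_n<\infty$. It lies in $\Lpc$, and
\[
\|g\|_{H^k}^2\lesssim\sum_n|\omega_n|^{2k}g_n^2\lesssim c_2R^2\|g\|_{\H_\K}^2 .
\]
Thus \eqref{embedding} holds if $c_2$ is small enough. The same argument applies to the translation-invariant kernel $2\sum_n\mu_n\cos(2\pi\omega_n\cdot(x-x'))$, which has each eigenvalue twice.
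\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quant}]
Given $g_1,\dots,g_M$, partition $\X$ into sets $A_i$ on which $g_i$ is a nearest center to $\phi(x)$. Let $\Pi$ be the projection onto functions constant on each $A_i$, and put $\vartheta_j=\|\Pi e_j\|_2^2\in[0,1]$. Lemma~\ref{lem:overlap} with $m=1$ gives $\sum_j\vartheta_j\le n$, so $\sum_j\mu_j\vartheta_j\le\sum_{j\le n}\mu_j$. Using $\psi_j(x)=\langle\psi_j,\phi(x)\rangle_{\H_\K}$ and Bessel's inequality, we obtain
\begin{align*}
\sum_{j>n}\mu_j&\le\sum_j\mu_j(1-\vartheta_j)=\sum_j\|\psi_j-\Pi\psi_j\|_2^2\\
&\le\sum_j\sum_i\int_{A_i}\langle\psi_j,\phi(x)-g_i\rangle_{\H_\K}^2\,d\rho(x)\le\be\min_i\|\phi(x)-g_i\|_{\H_\K}^2 .
\end{align*}
Take the infimum over the centers.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:subgaussian}]
The set $\X$ can be covered by $M$ sets of diameter $O(M^{-1/d})$, so $\mathcal D_M=O(M^{-2\gamma/d})$. For large $n$, take $p=n/(eL^2)$, $c=(L^2p)^{p/2}$ and $M=\lfloor e^{p/2}\rfloor$. Then $(cM)^{2/p}\le eL^2p=n$, and Theorem~\ref{thm:quant} gives $\sum_{j>n}\mu_j=O(e^{-p\gamma/d})$.
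\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stationary}]
Let $V\subset\Lpc$ be the closure of the complex span of $\H_\K$. By Lemma~\ref{lem:analytic},
\[
Z=\{z\in\CC^d:\ e^{z\cdot x}\in V\}
\]
is a closed analytic set. Let $\omega_0\in\operatorname{supp}\nu$ and let $B$ be a ball around $\omega_0$. The function $\nu(B)^{-1}\int_Be^{\ii\omega\cdot x}d\nu(\omega)$ belongs to the complex span of $\H_\K$. As $B$ shrinks, it converges boundedly to $e^{\ii\omega_0\cdot x}$. Hence $\ii\operatorname{supp}\nu\subset Z$, and it suffices to show that $Z$ is locally finite.

We first show that $\operatorname{Re}z$ is bounded on $Z$. Suppose that $z_n\in Z$ and $\operatorname{Re}z_n=t_n\xi_n$, with $|\xi_n|=1$ and $t_n\to\infty$. Let $g_n\in\Lpc$ be $|e^{z_n\cdot x}|$ normalized in $L^2$. By Lemma~\ref{lem:cone}(1), $\rho(g_n\ge1/2)>\varepsilon_0$. By Chebyshev's inequality, the set
\[
A_n=\{1/2\le g_n\le\sqrt{2/\varepsilon_0}\}
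\]
then has measure at least $\varepsilon_0/2$. This set is a slab $\{|\xi_n\cdot x-s_n|\le\delta_n\}$ with $\delta_n=O(1/t_n)$. All these slabs meet a fixed ball of measure greater than $1-\varepsilon_0/2$, so $(s_n)$ is bounded. Along a subsequence, $(\xi_n,s_n)\to(\xi,s_\infty)$. The set $\limsup_nA_n$ has measure at least $\varepsilon_0/2$ and lies in the hyperplane $\{\xi\cdot x=s_\infty\}$. This contradicts the hypothesis on $\rho$.

Now let $Z'$ be an irreducible component of $Z$, and put $\Phi(z)=\exp(z_1^2+\dots+z_d^2)$. Its modulus $\exp(|\operatorname{Re}z|^2-|\operatorname{Im}z|^2)$ tends to zero as $|z|\to\infty$ in $Z$. It therefore attains its maximum on $Z'$, and $\Phi$ is a nonzero constant on $Z'$. Hence $Z'$ is compact, and so it is a single point. Since the components form a locally finite family, the theorem follows.
\end{proof}

\section{Analysis of the Solution Maps}\label{sec:pdeproofs}

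The coordinates of the solution map form the vector space
\[
\V_f=\bigl\{\zeta\mapsto\langle u_f(\zeta),v\rangle_\Y:\ v\in\Y\bigr\}.
\]
Its elements are real-analytic and $\rho$ has a density. An element vanishing $\rho$-almost everywhere thus vanishes identically. Hence the dimension of $\V_f$ in $L^2(\rho)$ is finite exactly when the solutions span a finite-dimensional space. Below, $\mathcal Q$ is the space of complex affine functions of $\zeta$. It satisfies the hypothesis of Proposition~\ref{prop:finite}.

\begin{lemma}\label{lem:floor}
If $\V_f\not\subset\Lpc$, then $\Delta_{p,c}(f)>0$.
\end{lemma}

\begin{proof}
Choose a unit vector $v$ with $g=\langle u_f,v\rangle_\Y\notin\Lpc$. Since $\Lpc$ is closed, $g$ has positive $L^2$ distance $\delta$ from it. If $\H_\K\subset\Lpc$ and $h=H\phi$, then $\langle h,v\rangle_\Y=H^*v\in\Lpc$. Therefore $\E(h)-\E(u_f)\ge\|H^*v-g\|_2^2\ge\delta^2$.
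\end{proof}

Equip $\Y$ with the equivalent inner product $\langle w,v\rangle_0=\int a_0\nabla w\cdot\nabla v$. Define the self-adjoint operator $B$ by $\langle Bw,v\rangle_0=\int a_1\nabla w\cdot\nabla v$. Ellipticity gives $\|B\|\le\|a_1/a_0\|_\infty<1$, and
\begin{equation}\label{resolvent}
u_f(\zeta_1,0,\dots,0)=(I+\zeta_1B)^{-1}u_f(0).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
(1) We first find a finite measure $\nu$ and an isomorphic embedding $J$ of the closed span of the solutions into $L^2(\nu)$ such that
\[
(Ju_f(\zeta))(t)=g_t(\zeta).
\]
Here almost every $g_t$ is a quotient $P/Q$, with $Q\in\mathcal Q$ and $P$ in a fixed finite-dimensional space $\mathcal P$.

\textbf{Case 1:} $N=1$. Apply the spectral theorem to $B$ on the cyclic subspace generated by $u_f(0)$, and let $\nu$ be the spectral measure. By \eqref{resolvent}, $g_t(\zeta)=1/(1+t\zeta)$. We take $\mathcal P=\CC$.

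\textbf{Case 2:} $D=1$. Write $f=F'$ with $F\in L^2(\Omega)$. Let $Jv=v'$ and let $\nu$ be Lebesgue measure on $\Omega$. Integrating \eqref{pde} and using the boundary conditions gives
\[
g_t(\zeta)=\frac{q(\zeta)-F(t)}{a(t,\zeta)},\qquad
q(\zeta)=\frac{\int_\Omega F(x)a(x,\zeta)^{-1}dx}{\int_\Omega a(x,\zeta)^{-1}dx}.
\]
We take $\mathcal P=\operatorname{span}\{1,q\}$.

In both cases, $g\in L^2(\nu\otimes\rho)$ and
\begin{equation}\label{mixture}
\V_f=\Bigl\{\int g_t\,w(t)\,d\nu(t):\ w\in L^2(\nu)\Bigr\}.
\end{equation}
Suppose that $\V_f\subset\Lpc$ for some $p$ and $c$, and let $V\subset\Lpc$ be its closed complex span. If $\psi\perp V$, then \eqref{mixture} and Fubini's theorem give $\langle g_t,\psi\rangle=0$ for $\nu$-almost every $t$. Since $V^\perp$ is separable, $g_t\in V$ for almost every $t$. By Proposition~\ref{prop:finite}, these $g_t$ lie in one finite-dimensional space. By \eqref{mixture}, so does $\V_f$, contrary to the hypothesis. Lemma~\ref{lem:floor} now gives \eqref{floor}.

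(2) Take $\K(\zeta,\zeta')=\langle u_f(\zeta),u_f(\zeta')\rangle_\Y$. Its RKHS is the finite-dimensional space $\V_f$. Expanding $u_f$ in an orthonormal basis of its span shows that $u_f\in\H$. Since $\|\cdot\|_2$ is a norm on $\V_f$, the operator $C$ is invertible, and all $L^p$ norms on $\V_f$ are equivalent. Assumptions~\ref{a2}--\ref{a4} follow.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:example}]
Suppose that the solutions span a finite-dimensional space. Differentiating \eqref{resolvent} at zero shows that it contains all the vectors $B^nu_f(0)$, and $u_f(0)\ne0$. Hence $B$ has an eigenvector $w\ne0$, with some real eigenvalue $\beta$. This means that $(a_1-\beta a_0)w'$ is almost everywhere constant.

If the constant is zero, the hypothesis on level sets gives $w'=0$, so $w=0$. If it is nonzero, then $\int w'=0$ forces $a_1/a_0-\beta$ to change sign, and hence to vanish at some $x_0\in\Omega$. By the Lipschitz condition, $|w'(x)|$ is at least a positive multiple of $|x-x_0|^{-1}$, so $w'\notin L^2$. Both cases are impossible, and Theorem~\ref{thm:dichotomy}(1) applies.
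\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Let $\F$ be $H^{-1}(\Omega)$ or, for smooth coefficients, $C_b^\infty(\Omega)$. Put
\[
\F_{p,c}=\{f\in\F:\ \V_f\subset\Lpc\}.
\]
This set is closed by Lemma~\ref{lem:cone}(2). Each cone $\Lpc$ is contained in one with rational parameters. By Baire's theorem and Lemma~\ref{lem:floor}, it suffices to show that $\F_{p,c}$ has empty interior. Suppose that $f_0$ is an interior point.

\textbf{Step 1: Concentrated sources.} Let $x_1,\dots,x_n\in\Omega$ be distinct common Lebesgue points of $a_0,\dots,a_N$, and let $\beta_1,\dots,\beta_n\in\R$. Choose a smooth $\varphi$ with compact support in the unit ball and $\int|\nabla\varphi|^2=1$. Define
\[
\varphi_{i,\delta}(x)=\delta^{1-D/2}\varphi\Bigl(\frac{x-x_i}{\delta}\Bigr),\qquad
f_\delta=-\sum_i\Delta\varphi_{i,\delta},\qquad v_\delta=\sum_i\beta_i\varphi_{i,\delta}.
\]
For small $\delta>0$, the $\varphi_{i,\delta}$ are orthonormal in $\Y$. They tend weakly to zero as $\delta\to0$, because their supports shrink to points.

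Fix $\zeta$ and put $w_\delta=\sum_i\varphi_{i,\delta}/a(x_i,\zeta)$. For $v\in\Y$,
\[
\int a(x,\zeta)\nabla\bigl(w_\delta-u_{f_\delta}(\zeta)\bigr)\cdot\nabla v\,dx
=\sum_i\int\Bigl(\frac{a(x,\zeta)}{a(x_i,\zeta)}-1\Bigr)\nabla\varphi_{i,\delta}\cdot\nabla v\,dx .
\]
We have $|\nabla\varphi_{i,\delta}|^2\le\delta^{-D}\|\nabla\varphi\|_\infty^2$, and $x_i$ is a Lebesgue point of the bounded function $a(\cdot,\zeta)$. The right-hand side is therefore $o(1)\|v\|_\Y$, uniformly in $v$. Coercivity gives $\|w_\delta-u_{f_\delta}(\zeta)\|_\Y\to0$, and so
\begin{equation}\label{limit}
\langle u_{f_\delta}(\zeta),v_\delta\rangle_\Y\longrightarrow\sum_i\frac{\beta_i}{a(x_i,\zeta)}\qquad\text{for every }\zeta\in\X .
\end{equation}

\textbf{Step 2: Perturbing $f_0$.} We choose $\varphi$ and $\tau_\delta>0$ so that
\begin{equation}\label{perturb}
f_0+\tau_\delta f_\delta\in\F_{p,c}\ \text{ for small }\delta,\qquad
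\tau_\delta^{-1}\langle u_{f_0}(\zeta),v_\delta\rangle_\Y\to0\ \text{ for every }\zeta .
\end{equation}
If $\F=H^{-1}(\Omega)$, then $\|f_\delta\|_{H^{-1}}=\sqrt n$, and $v_\delta$ tends weakly to zero. A small constant $\tau_\delta$ works.

If $\F=C_b^\infty(\Omega)$, then $\F_{p,c}$ contains a $C^m$ ball around $f_0$ for some $m$. Put $\ell=m+D+2$ and $\tau_\delta=\delta^\ell$. Take $\varphi=\Delta^\ell\chi$, where $\chi\ne0$ is smooth, compactly supported in the unit ball, and suitably normalized. Then $\|\tau_\delta f_\delta\|_{C^m}=O(\delta^{\ell-1-D/2-m})\to0$. By interior regularity, $u=u_{f_0}(\zeta)$ is smooth in $\Omega$. Integration by parts gives
\[
\langle u,\varphi_{i,\delta}\rangle_\Y=-\delta^{1-D/2+2\ell}\int(\Delta^{\ell+1}u)(x)\,\chi\Bigl(\frac{x-x_i}\delta\Bigr)dx=O(\delta^{1+D/2+2\ell})=o(\tau_\delta).
\]
This proves \eqref{perturb}.

\textbf{Step 3: The contradiction.} By \eqref{perturb}, the functions $\tau_\delta^{-1}\langle u_{f_0+\tau_\delta f_\delta},v_\delta\rangle_\Y$ belong to $\Lpc$. By linearity in $f$, they converge pointwise to the limit in \eqref{limit}. Lemma~\ref{lem:cone}(2) shows that this limit belongs to $\Lpc$. Hence the real span of the functions $1/a(x,\cdot)$, over all common Lebesgue points $x$, lies in $\Lpc$. By Lemma~\ref{lem:cone}(3) and Proposition~\ref{prop:finite} with $\mathcal P=\CC$, this span is finite-dimensional.

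On the other hand, $b$ takes infinitely many values at these points. Infinitely many of the affine functions $a(x,\cdot)$ are therefore pairwise nonproportional. Their reciprocals are linearly independent in $L^2(\rho)$. Indeed, a linear relation holding on a set of positive Lebesgue measure is an identity of rational functions. After homogenization, it reads $\sum_i\beta_i\prod_{j\ne i}\ell_j=0$ for pairwise nonproportional linear forms $\ell_j$ on $\R^{N+1}$. Evaluating at a point where only $\ell_i$ vanishes gives $\beta_i=0$. This contradiction completes the proof.
\end{proof}

\appendix

\section{Proof of Proposition~\ref{prop:removal}}

Put $\mathcal B_t=E_tC+(y_t-H_t\phi(x_t))\otimes\phi(x_t)$. These are martingale differences, and
\[
E_{t+1}=E_t\bigl(I-\eta_t(C+\lambda_tI)\bigr)-\eta_t\lambda_tH^\dagger+\eta_t\mathcal B_t .
\]
Taking expectations gives $\|\be E_{t+1}\|_\HS\le(1-\eta_t\lambda_t)\|\be E_t\|_\HS+\eta_t\lambda_t\|H^\dagger\|_\HS$. Hence $\|\be E_t\|_\HS\le\|H^\dagger\|_\HS$ for all $t$. Moreover, $E_{t+1}-\be E_{t+1}=\sum_{i\le t}\eta_i\mathcal B_i\Gamma_{i,t}$.

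For a deterministic bounded self-adjoint operator $A$, independence of the noise gives
\[
\be\|\mathcal B_iA\|_\HS^2\le\be\bigl[\|y_i-H_i\phi(x_i)\|_\Y^2\,\|A\phi(x_i)\|_{\H_\K}^2\bigr]\le\bigl(\sigma^2+\kappa^2\be\|E_i\|_\HS^2\bigr)\Tr(CA^2).
\]
By orthogonality of martingale differences,
\[
\be\|E_{t+1}C^\alpha\|_\HS^2\le\|\be[E_{t+1}]C^\alpha\|_\HS^2+\Bigl(\sigma^2+\kappa^2\max_{i\le t}\be\|E_i\|_\HS^2\Bigr)w_t(\alpha).
\]
Let $t_1\le t\le T$ and suppose that the maximum is at most $M_*$. With $\alpha=0$, the right-hand side is at most $\|H^\dagger\|_\HS^2+\sigma^2/(2\kappa^2)+M_*/2\le M_*$. By induction, $\be\|E_t\|_\HS^2\le M_*$ for all $t\le T$. The last display with $t=T$ gives the claim.\qed

\section{Proof of Lemma~\ref{lem:partition}}\label{app:partition}

Put $\beta=2k/d-1>0$ and fix $\varepsilon>0$. Starting from $[0,1]^d$, split a dyadic cube $Q$ into its $2^d$ disjoint children whenever $|Q|^\beta\rho(Q)>\varepsilon$. At level $l$, at most $\min\{2^{ld},2^{-ld\beta}/\varepsilon\}$ cubes are split, so the process stops. If $\varepsilon<1$, summing two geometric series bounds the final number of cubes by $c_4\varepsilon^{-d/(2k)}$, where $c_4=c_4(k,d)$. If $\varepsilon\ge1$, there is one cube. The choice $\varepsilon=(c_4/M)^{2k/d}$ thus gives at most $M$ cubes.

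The Sobolev embedding, the Bramble--Hilbert lemma for integer or fractional order \citep{dupont1980}, and scaling give
\[
\inf_{\deg P<k}\ \sup_Q|g-P|^2\le c_5|Q|^\beta|g|_{H^k(Q)}^2,\qquad c_5=c_5(k,d),
\]
where $|\cdot|_{H^k(Q)}$ is the Sobolev--Slobodeckij seminorm. Its square is superadditive over disjoint cubes. Therefore
\[
\|g-\Pi g\|_2^2\le c_5\sum_Q\rho(Q)|Q|^\beta|g|_{H^k(Q)}^2\le c_5\varepsilon\|g\|_{H^k}^2,
\]
which proves the lemma.\qed

\end{document}
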